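# Sure Losers and Uniqueness in Propose or Vote

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gersbach (2026) states that, for any odd number $N$ of agents, the Propose or Vote procedure has exactly one equilibrium, in which the median agent alone proposes. We work in his model, with quadratic preferences, pure strategies, and agents who vote when indifferent. For all odd $N\ge3$, we give a short proof that this is the only equilibrium without a *sure loser*, a proposal beaten by every proposal that differs from it. For $N=3,5,7$ the qualification can be dropped. For larger $N$ the unqualified statement is false: for every odd $N\ge9$, we exhibit peaks that admit a second equilibrium. Uniqueness holds for all odd $N\ge3$ if the procedure is modified so that the random order selecting the two proposals is announced in advance.

## 1 Introduction

Under Propose or Vote (PoV), each member of a society either submits a proposal or keeps the right to vote. Two proposals are drawn at random, and the voters choose between them. Gersbach (2026) shows that, for odd $N$, it is an equilibrium for the median agent to propose her peak while everybody else votes. His Theorem 2 asserts that no other equilibrium exists. Its proof uses two lemmas on the location of proposals, a long estimate for the case without voters, and separate case analyses for one voter, an odd number of voters and an even number of voters.

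That theorem cannot be proved at full strength, because it is false. The proof assumes that an agent whose proposal always loses gives up nothing by withdrawing it. However, such a proposal affects the draw: any rival paired with it is implemented, however unpopular. This influence can be worth more than a vote.

We obtain the following results for pure-strategy equilibria with odd $N\ge3$.

- Every equilibrium other than the median one contains a sure loser (Theorem 2). Thus the faulty assumption is the only obstacle to uniqueness. The proof takes about a page. One comparison of two lotteries covers all profiles with three or more proposers, whatever the number of voters.
- For every odd $N\ge9$, some profiles of peaks do admit an equilibrium with a sure loser (Theorem 3).
- For $N\le7$ none does (Theorem 4). Hence we prove the original statement for every odd $N\ge 3$ for which it is true.
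- If the selection order is announced before agents act, uniqueness holds for all odd $N\ge3$ (Theorem 5).

Section 2 discusses earlier work, and Section 3 sets up the game. Section 4 recalls the existence result. Section 5 contains the short proof and the counterexample. Section 6 gives the two unconditional uniqueness results, and Section 7 concludes. The proofs of Theorems 1 and 4 are in the Appendix.

## 2 Relation to Literature

The procedure and Theorem 1 are due to Gersbach (2026). So are three ideas that we reuse: looking for a proposal that always loses, letting an extreme proposer withdraw, and shifting a proposal slightly to change a close vote. We rely on none of his results. We refer throughout to the January 2026 version. The June 2025 version has a different timing, and it states global uniqueness for a variant in which proposals are eliminated one by one. We know of no other proof or correction of the January 2026 theorem.

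The description of majority voting on a line goes back to Black (1948). Our main argument also uses a standard property of quadratic utility: the difference between the expected utilities of two lotteries is affine in the peak. This property underlies the lemma of Banks and Duggan (2006) on voting over lotteries. Candidates who run without any chance of winning are familiar from the citizen-candidate models of Osborne and Slivinski (1996) and Besley and Coate (1997). There they take votes from rivals, whereas here they change which pair is drawn.

## 3 The Model

There are $N\ge3$ agents with peaks $\theta_1<\dots<\theta_N$ in $[-A,A]$. An agent with peak $\theta$ minimizes the expectation of the loss $\ell_\theta(x)=(x-\theta)^2$. The game has two stages.

1. Simultaneously, each agent either proposes a point of $[-A,A]$ or becomes a voter. Let $n$ be the number of proposers and $k=N-n$ the number of voters.
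2. If $n\ge2$, two proposers are drawn uniformly at random, and their proposals meet in a *duel*. Voters vote sincerely and abstain when indifferent. The majority decides, and a fair coin settles ties. If $n=1$, the sole proposal is implemented. If $n=0$, a uniformly drawn peak is implemented.

A proposer *withdraws* if she switches to voting. As in Gersbach (2026), strategies are pure, and an agent who is indifferent between the two roles votes. An *equilibrium* is therefore a first-stage profile in which nobody gains by deviating and every proposer would be strictly worse off by withdrawing.

For $x\le y$, define the margin
$$M(x,y)=\#\Big\{\text{voters with peak}<\tfrac{x+y}2\Big\}-\#\Big\{\text{voters with peak}>\tfrac{x+y}2\Big\}.$$
For $x<y$, we say that $x$ *beats* $y$ if $M(x,y)>0$, and that $y$ beats $x$ if $M(x,y)<0$. Otherwise they tie. The margin is nondecreasing in both arguments.

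When $n\ge2$, a submitted proposal is a *sure loser* if it is beaten by every submitted proposal located at a different point. For odd $N=2m-1$, the *median profile* is the one in which agent $m$ proposes $\theta_m$ and all others vote.

## 4 The Simple Result

**Theorem 1** (Gersbach). *If $N$ is odd, the median profile is an equilibrium. If $N=2h$, it is an equilibrium for agents $h$ and $h+1$ to propose their peaks while all others vote.*

A voter who turns to proposing hands the majority to the opposite side, so she cannot pull the outcome toward her peak. Appendix A.1 gives the details.

## 5 Other Equilibria

### 5.1 Results for $N$ odd

We need one observation about a single duel. Its mirror image holds as well.

**Lemma 1.** *Let $\theta\le z<x$ and $u\le x$, where $z=\theta$ or $z\le u$. An agent with peak $\theta$ weakly prefers the duel $\{z,u\}$ to the duel $\{x,u\}$ before the same voters. The preference is strict if $u<x$ and $x$ wins against $u$ with positive probability.*

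*Proof.* If $z\le u$, the first duel ends in $[z,u]$ and the second in $[u,x]$, and $\ell_\theta$ is strictly increasing on $[z,x]$. Otherwise $u<z=\theta$. Let $p'$ and $p$ be the probabilities that $z$ and $x$ win against $u$. Monotonicity of $M$ gives $p'\ge p$, and the two losses are $(1-p')\ell_\theta(u)$ and $(1-p)\ell_\theta(u)+p\,\ell_\theta(x)$. ∎

**Theorem 2.** *Let $N\ge3$ be odd. The median profile is the only equilibrium without a sure loser.*

The idea is as follows. Without a sure loser, the two outermost proposals tie. Each of their authors can secure, by withdrawing, something at least as good as one and the same lottery $E$. An agent located midway between the two proposals likes $E$ at least as much as the current outcome. Hence so does one of the two authors.

*Proof.* Consider an equilibrium without a sure loser. If $n=0$, any agent gains by proposing her peak. If $n=1$, the proposer $i$ must propose $\theta_i$. If $i\ne m$, agent $m$ gains by proposing $\theta_m$, which receives at least $m-1$ of the $2m-3$ votes. So $n\le1$ leaves only the median profile.

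Let $n\ge2$. Let $L$ and $R$ be the smallest and largest proposals, made by agents $i$ and $j$, and put $c=(L+R)/2$. If $L=R$, every proposal is a sure loser. By monotonicity, $R$ is a sure loser if $M(L,R)>0$, and $L$ is one if $M(L,R)<0$. Thus $L<R$ and $M(L,R)=0$.

If $n=2$, then $k$ is odd, so $c$ is the peak of the median voter and beats $R$. By strict convexity of the loss, agent $i$ prefers $c$ to a coin flip between $L$ and $R$. She therefore gains by proposing $c$.

Now let $n\ge3$. We have $\theta_j\ge R$, since otherwise $j$ gains by proposing her peak, by Lemma 1 with $z=\theta_j$ and $x=R$. (The gain is strict against $u=L$.) Likewise $\theta_i\le L$.

Let $D$ be the equilibrium lottery. Define a second lottery $E$ by drawing two cards from a deck that consists of one blank and the $n-2$ proposals of the agents other than $i$ and $j$. If the blank is drawn, $E$ selects the other card. Otherwise it selects the card nearer to $c$, with ties settled by a coin.

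*Agents $i$ and $j$ strictly prefer $D$ to $E$.* Suppose that $i$ withdraws, and identify the blank with $j$'s proposal. In any duel $x<y$, agent $i$ now votes for $x$. If $(x+y)/2\ge c$, the margin was nonnegative without her, so she obtains $x$. If $(x+y)/2<c$, neither card is the blank, and $E$ selects $y$, the worse of the two for her. So she weakly prefers withdrawing to $E$. In equilibrium she strictly prefers $D$ to withdrawing. The argument for $j$ is symmetric.

*An agent with peak $c$ weakly prefers $E$ to $D$.* For each proposer $s$, let $d_s$ be the squared distance from her proposal to $c$. The largest of these numbers is $d_i=d_j$. Hence $\ell_c(E)$ is the average of $\min\{d_s,d_t\}$ over the pairs that do not contain $i$. Over the pairs that contain $i$, the average of this minimum is the average of $d_t$ over $t\ne i$. This is at least $\ell_c(E)$, because the minimum of two numbers is at most their mean. Every duel $\{s,t\}$ yields a loss of at least $\min\{d_s,d_t\}$, so $\ell_c(D)\ge\ell_c(E)$.

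The function $\theta\mapsto\ell_\theta(D)-\ell_\theta(E)$ is affine, since the terms $\theta^2$ cancel. It is negative at $\theta_i$ and $\theta_j$ but nonnegative at $c\in(\theta_i,\theta_j)$, which is impossible. ∎

### 5.2 Counterexample for odd $N\ge9$

**Theorem 3.** *For every odd $N\ge9$ and every $A>0$, there are distinct peaks that admit an equilibrium with six proposers, in which the median peak is implemented with probability $1/5$.*

*Proof.* After rescaling, we may take $A=1001$. Write $N=7+2q$ with $q\ge1$, and consider the following profile.

- Five agents have peaks $1,3,4,5,1000$ and propose their peaks.
- One agent has peak $1001$ and proposes $-1001$.
- The other agents vote. One has peak $0$, another $q$ have distinct peaks in $[-2,-1]$, and the last $q$ have distinct peaks in $[501,502]$, the lowest being $501$.

For $N=9$, one may take the peaks $(-1,0,1,3,4,5,501,1000,1001)$.

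The median voter is at $0$, so the proposal nearer to $0$ wins each duel. The outcomes $1,3,4,5,1000$ thus have probabilities $\frac5{15},\frac4{15},\frac3{15},\frac2{15},\frac1{15}$, and $-1001$ is a sure loser. The median peak of the whole society is $4$. We will use the margins
$$M(-1001,1000)=-1,\qquad M(1,1000)=1,\qquad M(y,1000)\ge3\quad(y=3,4,5).$$

*Changing a proposal.* Against a rival $u>0$, any proposal leads to an outcome in $[-u,u]$. A proposer with peak above $u$ can therefore do no better than $u$, and $u$ is what she obtains now. In her remaining duels, if any, she obtains her peak. So no proposer gains from a different proposal.

*Changing roles.* There are 10 equally likely duels after a withdrawal, and 21 after a voter submits a proposal. We distinguish five cases. The last two hold whatever the new proposal is.

(a) An agent with peak $1,3,4$ or $5$ withdraws. The duel $\{-1001,1000\}$ now has probability $1/10$.

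(b) The agent with peak $1000$ withdraws. All remaining proposals are at most $5$.

(c) The agent with peak $1001$ withdraws. With her vote, $1000$ ties with $1$ and still loses to $3,4,5$. Its probability falls to $1/20$.

(d) A voter with peak in $[-2,0]$ proposes. Then $1000$ ties with $1$. Counting also the duel $\{-1001,1000\}$, the outcome is at distance at least $999$ from her peak with probability at least $1.5/21=1/14$.

(e) A voter with peak in $[501,502]$ proposes. Then $-1001$ ties with $1000$. Voters with peaks at most $0$ hold a majority, so the 18 duels that involve one of the four original proposals $1,3,4,5$ all end at or below $5$.

This gives the following bounds on the deviator's expected loss.

| Case | Current loss is at most | Loss after deviating is at least |
|---|---|---|
| (a) | $(14\cdot4^2+999^2)/15<67{,}000$ | $995^2/10>99{,}000$ |
| (b) | $14\cdot999^2/15<932{,}000$ | $995^2>990{,}000$ |
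| (c) | $(14\cdot1000^2+1)/15<934{,}000$ | $19\cdot996^2/20>942{,}000$ |
| (d) | $(14\cdot7^2+1002^2)/15<67{,}000$ | $999^2/14>71{,}000$ |
| (e) | $501^2<252{,}000$ | $(18\cdot496^2+\frac12\cdot1502^2)/21>264{,}000$ |

Every change of role is strictly harmful, so the profile is an equilibrium. ∎

The example contradicts Theorem 2 and Proposition A.3 of Gersbach (2026), and case (c) locates the error. The proposal $-1001$ is never implemented. Yet by submitting it, its author gives the outcome $1000$ probability $1/15$, whereas her vote would give it only $1/20$.

## 6 Global Uniqueness

### 6.1 Global uniqueness with at most seven agents

The counterexample is as small as possible, both in the number of agents and in the number of proposers.

**Theorem 4.** *Let $N\ge3$ be odd. Every equilibrium other than the median profile has at least six proposers and at least two voters. In particular, the median profile is the unique equilibrium for $N=3,5,7$.*

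The proof is in Appendix A.2. A sure loser is useful only if it supports an unpopular proposal that its author could not help as much by voting. With few proposals, a voter on the other side then gains by entering and diluting that support.

### 6.2 Global uniqueness with an announced order

Consider the following modification. Before the first stage, a uniformly random order of the agents is drawn and made public. If $n\ge2$, the duel is between the first two proposers in that order. For any fixed set of proposers, the pair is uniformly distributed, as before. Only the timing of the draw changes.

**Theorem 5.** *Let $N\ge3$ be odd. In the modified procedure, the median profile is the unique equilibrium for every announced order.*

*Proof.* If $n\ge3$, the third proposer in the order can withdraw without changing the pair, and her own vote cannot hurt her. If $n=2$, the author of a sure loser can withdraw without changing the outcome. So every equilibrium has $n\le2$ and no sure loser. The two procedures coincide on profiles with $n\le2$. Only such profiles occur in the proof of Theorem 1 for odd $N$ and in the cases $n\le2$ of Theorem 2, so both arguments apply unchanged. ∎

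## 7 Discussion and Outlook

For odd $N\ge3$, the original procedure has a unique pure-strategy equilibrium for all profiles of peaks if and only if $N\le7$. A sufficiently small cost of proposing does not remove the counterexample, since the inequalities in the table are strict. The example also affects Gersbach's Theorem 3, which makes an even society odd by adding an artificial agent with peak $A$ or $-A$. With eight or more real agents, an artificial agent with peak $A$ can be the one who submits the sure loser.

We have not studied mixed strategies, or elections in which proposals are restricted to the agents' peaks. It would also be useful to know which profiles of peaks admit additional equilibria when $N\ge9$.

## A Appendix

### A.1 Proof of Theorem 1

Let $N=2m-1$. Agent $m$ has loss zero, and her loss would be positive if she withdrew. Suppose that an agent $i<m$ proposes. Then $m-1$ of the $2m-3$ remaining voters have peaks above $\theta_m$. The outcome is therefore at least $\theta_m$, and $i$ does not gain. The case $i>m$ is symmetric.

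Let $N=2h$. The two proposals tie. If agent $h$ proposes any $x<\theta_{h+1}$, half of the voters still support $\theta_{h+1}$. It wins with probability at least $1/2$, so she does not gain. Proposing $x\ge\theta_{h+1}$ or withdrawing at least doubles her loss.

If an agent $i<h$ proposes, the voters with peaks above $\theta_{h+1}$ form a majority. Two of the three duels then end at or above $\theta_{h+1}$, and the third ends at or above $\theta_h$. This is worse for $i$ than a coin flip between $\theta_h$ and $\theta_{h+1}$. The remaining agents are covered by symmetry. ∎

### A.2 Proof of Theorem 4

By Theorem 2, an equilibrium other than the median profile contains a sure loser $x_w$, proposed by some agent $w$. Let $y_1\le\dots\le y_r$ be the other proposals, where $r=n-1$. We assume that $n\le5$ or $k\le1$ and derive a contradiction.

**Step 1: The position of agent $w$.** We have $y_1<y_r$, since otherwise the outcome is $y_1$ whether or not $w$ withdraws. In particular, $n\ge3$.

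No point $z\in(y_1,y_r)$ is beaten by both $y_1$ and $y_r$, because $M(y_1,z)>0$ implies $M(z,y_r)>0$. Hence $x_w\le y_1$ or $x_w\ge y_r$. By monotonicity of $M$,
$$\text{a duel between }x_w\text{ and any }z\in[y_1,y_r]\text{ ends in }z.\tag{1}$$

Now let $z$ be the point of $[y_1,y_r]$ nearest to $\theta_w$. Agent $w$ strictly prefers $z$ to every $y_j\ne z$. She would therefore gain by proposing $z$, unless all these $y_j$ beat $z$. So $z$ is an endpoint and is beaten by the other endpoint. By symmetry, we may assume
$$\theta_w\ge y_r\quad\text{and}\quad M(y_1,y_r)\ge1.\tag{2}$$
This rules out $k=0$.

Suppose that $k=1$ and that $w$ withdraws. She is then one of two voters. In each duel she obtains her preferred proposal with probability at least $1/2$, and with at least the probability she had before. She thus weakly prefers the new outcome both to the uniform lottery on the $y_j$ and to the old lottery conditional on her not being drawn. The equilibrium lottery is a mixture of these two, a contradiction.

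From now on, $k\ge2$ and $3\le n\le5$.

**Step 2: Margins of one vote.** We claim that
$$M(y_1,y_r)\ge2,\qquad\text{and if $n$ is odd, then }M(y_i,y_j)\ne1\text{ whenever }y_i<y_j.\tag{3}$$

Let $n=4$, and suppose that $M(y_1,y_3)=1$. Let $w$'s losses from $y_1,y_2,y_3$ be $\alpha\ge\beta\ge\gamma$. By (1) and (2), her current loss is at least $(2\alpha+3\beta+\gamma)/6$. If she withdraws, $y_1$ ties with $y_3$ and does not beat $y_2$. Her loss is then at most
$$\frac13\Big(\frac{\alpha+\gamma}2+\frac{\alpha+\beta}2+\beta\Big)=\frac{2\alpha+3\beta+\gamma}6,$$
a contradiction.

Let $n\in\{3,5\}$. By (2), it suffices to prove the second part of (3). Since $k$ is even, there are two middle voters, with peaks $a<b$. The margin is negative for midpoints at most $a$, zero for midpoints in $(a,b)$, one at $b$, and at least two above $b$.

Suppose that $y_i<y_j$ have midpoint $b$, and let $\theta$ be the peak of the author of $y_j$. Note that $y_1$ beats every $y_l>y_j$. For $l=r$, this is (2). Otherwise $i<j<l<r\le4$, so $i=1$ and monotonicity applies.

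- If $\theta<y_j$, let her propose $z=\max\{\theta,y_1\}$ instead. By Lemma 1, this is weakly better against every rival $y_l\le y_j$. Against $x_w$ and against every $y_l>y_j$, the outcome improves strictly, from $y_j$ to $z$.
- If $\theta\ge y_j$, let her lower her proposal by a small $\varepsilon>0$. Against each rival located at $y_i$, a defeat becomes a tie, which gives a gain bounded away from zero. Her loss in every other duel changes by $O(\varepsilon)$.

She gains in both cases. This proves (3).

**Step 3: The leftmost voter gains by proposing.** Let $v$ be the leftmost voter. By (2), $\theta_v<(y_1+y_r)/2$, so she strictly prefers every point of $[y_1,y_r)$ to $y_r$. List the $y_j$ in her order of preference as $z_1,\dots,z_r$, with $z_r=y_r$. Put $\lambda_j=\ell_{\theta_v}(z_j)-\ell_{\theta_v}(z_1)$. Then $0=\lambda_1\le\dots\le\lambda_r$ and $\lambda_r>0$.

Let $v$ propose a copy of $z_1$. Margins at midpoints above $\theta_v$ fall by one. All other margins are negative both before and after, since $k\ge2$. Hence only duels with margin $0$ or $1$ are affected, and their winning probabilities move by $1/2$. In particular, by (1) and (3), duels involving $x_w$ or $y_r$ are unaffected.

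For $i<j<r$, let $p_{ij}$ and $p'_{ij}$ be the probabilities that $z_j$ wins against $z_i$ before and after the deviation. Set both to zero if $z_i=z_j$. We always have $p'_{ij}\le p_{ij}+\frac12$. If $n=5$, then (3) gives $p'_{ij}=p_{ij}$ unless $p_{ij}=\frac12$.

Before the deviation, $v$'s normalized losses over the $\binom n2$ duels sum to
$$S=\lambda_r+2\sum_{j<r}\lambda_j+\sum_{i<j<r}\big(\lambda_i+p_{ij}(\lambda_j-\lambda_i)\big).$$
After it, there are $\binom{n+1}2$ duels. Their sum $S'$ is obtained from $S$ by replacing $p_{1j}$ with $2p'_{1j}$, and $p_{ij}$ with $p'_{ij}$ for $i>1$. We show that $S'/\binom{n+1}2<S/\binom n2$.

- If $n=3$, then $S'=S=\lambda_2>0$, which suffices.
- If $n=4$, we need $5S>3S'$. Indeed,
$$5S-3S'=2\lambda_3+(4+5p_{12}-6p'_{12})\lambda_2\ge2\lambda_3>0.$$
- If $n=5$, we need $3S>2S'$. Here
$$\begin{aligned}3S-2S'={}&\lambda_4+2\lambda_3+3\lambda_2-(4p'_{12}-3p_{12})\lambda_2\\&-(4p'_{13}-3p_{13})\lambda_3-(2p'_{23}-3p_{23})(\lambda_3-\lambda_2).\end{aligned}$$
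The three coefficients involving probabilities are at most $\frac52$, $\frac52$ and $\frac12$, respectively. Hence $3S-2S'\ge\lambda_4-\lambda_3+\lambda_2$, which is positive if $\lambda_4>\lambda_3$. If $\lambda_4=\lambda_3$, then $z_3=y_r$, so $p_{13}=p'_{13}=0$. The lower bound then improves by $\frac52\lambda_3>0$.

In each case $v$ gains by proposing, a contradiction. Therefore $n\ge6$ and $k\ge2$, which requires $N\ge8$. ∎
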